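# λ-Scaling for the Alternating Step Method on Bounded-Degree Bipartite Matching Problems with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that gradually reducing the parameter λ of the Eckstein–Bertsekas *alternating step method* can cut its iteration count from polynomial to polylogarithmic. We consider maximum weight matching, in which nodes may be left unmatched, on an arbitrary bipartite graph of bounded degree. The weights are independent, with densities on $[0,1]$ bounded above and away from zero. If the linear program has $n$ variables and λ decreases geometrically at a suitable rate, then with high probability the iterates are within $1/4$ of the optimum after $O(\log^4 n)$ iterations, so that rounding gives the exact optimal matching. With any constant λ, on any connected graph of this class with at least two edges, the same guarantee requires $\Omega(\lambda n+1/\lambda)$ iterations. For $\lambda\le1$, this lower bound is tight up to logarithmic factors.

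**Key Words:** Linear programming, parallel algorithms, ε-scaling, bipartite matching, probabilistic analysis

## 1. Introduction

This paper asks whether the parameter λ of the alternating step method (Eckstein and Bertsekas 1990) can be *scaled*, as ε is in the auction and ε-relaxation algorithms (Bertsekas and Eckstein 1988, Goldberg and Tarjan 1990). Eckstein and Bertsekas distinguish their method from those algorithms partly on the ground that it keeps no approximate form of complementary slackness. In their experiments on random assignment problems, λ is held fixed after a starting phase. On matching problems, however, the bounds $0\le x\le1$ force $4\lambda$-complementary slackness at every iteration. Thus λ does play the role of ε, and one may ask what is gained by driving it to zero.

We answer this question for maximum weight matching on any bipartite graph of bounded degree, with independent weights whose densities on $[0,1]$ are bounded above and away from zero. The table gives the number of iterations needed to bring all $n$ variables within $1/4$ of their optimal values, with probability close to one. The lower bounds assume that every edge touches another edge.

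| Choice of λ | Iterations |
|---|---|
| Constant, of order one | $n$, up to logarithmic factors |
| Best constant, about $n^{-1/2}$ | $\sqrt n$, up to logarithmic factors |
| $\lambda_k=(1+\gamma)^{-k}$, with γ a small multiple of $\log^{-3}n$ | $O(\log^4n)$ |

The scaled method uses no restarts, averaging, or global communication, and each iteration takes $O(n)$ arithmetic operations.

The alternating step method is a diagonally preconditioned form of what is now called the primal-dual hybrid gradient method (Pock and Chambolle 2011). Linear rates for this family are usually expressed through Hoffman-type constants (Applegate *et al.* 2023, Lu and Yang 2023). For totally unimodular problems, they give iteration bounds polynomial in the dimension (Hinder 2024). For belief propagation on matching problems with random weights, Brunsch *et al.* (2013) prove a polynomial upper bound, and exhibit graphs that need linearly many iterations with constant probability. Distributed auction algorithms reach a fixed relative accuracy in polylogarithmically many rounds, with polynomial dependence on the inverse accuracy (Liu, Ke, and Khuller 2023). We know of no earlier polylogarithmic bound for finding the exact optimum of these problems with an alternating direction or primal-dual hybrid gradient method.

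Section 2 states the method, and Section 3 describes it in terms of the residual network of the optimal matching. Section 4 gives a deterministic convergence rate in terms of a combinatorial quantity that we call the *reach*. The multipliers are controlled in the maximum norm by an exponential potential, a device familiar from load balancing (Ghosh *et al.* 1999). Geometric step sizes for sharp problems go back to the subgradient literature (Goffin 1977). The primal variables are then handled by an error bound argument, as in Luque (1984) and Eckstein and Bertsekas (1990, Section 5), using the metric of He and Yuan (2012).

Section 5 shows that random weights make the reach logarithmic. The proof conditions on the optimal basis, as in Dyer, Frieze, and McDiarmid (1986), and uses bases like those of Barr, Glover, and Klingman (1977). Locality of optimal matchings under random weights has been studied by Gamarnik, Nowicki, and Swirszcz (2006), Wästlund (2012), Krishnan and Ray (2024), and Lam and Sen (2025). Wästlund's finiteness of the tree of nearly optimal moves is closest in spirit to our estimate. The recent preprint arXiv:2612.23299, which we have not examined in detail, also treats bipartite graphs. We claim no priority for locality as such, and prove the form of it that we need. Section 6 gives the lower bound for constant λ.

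## 2. The Method and Approximate Complementary Slackness

Let $G=(V,E)$ be a simple bipartite graph with no isolated nodes and maximum degree at most Δ. The nodes on one side are *persons* and those on the other are *objects*. Given weights $w_e\in(0,1]$, consider

$$
\begin{array}{ll}
\text{minimize}& -\sum_{e\in E}w_ex_e\\
\text{subject to}& x_v+\sum_{e\ni v}x_e=1\quad\forall\,v\in V\\
&0\le x\le 1 .
\end{array}\tag{M}
$$

There are $n=|E|+|V|$ columns, one for each edge and one slack column for each node. Write $c$ for the cost vector and $A$ for the constraint matrix, and let

$$r(x)=\mathbf 1-Ax,\qquad \bar c(\pi)=c-A^{\mathsf T}\pi .$$

We assume that the maximum weight matching is unique. By total unimodularity, it gives the unique solution $x^*\in\{0,1\}^n$ of (M). Let $\Pi^*$ be the set of optimal multipliers. The *gap* δ is the smaller of 1 and the difference in weight between the two best matchings.

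Let $d(v)\in[2,\Delta+1]$ be the number of nonzeroes in row $v$, and let $D=\operatorname{diag}(d(v))$. Let $N$ be the diagonal matrix of squared column norms, which are 2 for edges and 1 for slacks. With relaxation factor 1 and $q_v=d(v)$, the alternating step method is

$$
\begin{aligned}
x^{k+1}&=\operatorname{proj}_{[0,1]^n}\Big[x^k+N^{-1}\Big(A^{\mathsf T}D^{-1}r(x^k)-\bar c(\pi^k)/\lambda_k\Big)\Big]\\
\pi^{k+1}&=\pi^k+\lambda_kD^{-1}r(x^{k+1}).
\end{aligned}\tag{AS}
$$

Our only change is to let $\lambda_k>0$ depend on $k$. We always start from $x^0=0$ and $\pi^0=0$.

Unmarked norms are Euclidean. The letter $C$ denotes a constant, at least 1, that may change from line to line. Through Section 4, it depends only on Δ.

**Lemma 1.** For every column $a$ and every $k$,

$$\bar c_a(\pi^k)\ge4\lambda_k\ \Rightarrow\ x_a^{k+1}=0,\qquad \bar c_a(\pi^k)\le-4\lambda_k\ \Rightarrow\ x_a^{k+1}=1 .$$

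If $\lambda_k\le1$ for all $k$, then $\|\pi^k\|_\infty\le11$ for all $k$.

**Proof.** For $x\in[0,1]^n$ we have $|r_v(x)|\le d(v)$. Hence every component of $x^k+N^{-1}A^{\mathsf T}D^{-1}r(x^k)$ lies in $[-1,2]$, and the two implications follow from $N_{aa}\le2$.

Now suppose $\lambda_k\le1$, so that each $\pi_v$ moves by at most 1 per iteration. If $\pi_v^k\ge4$, then $x_v^{k+1}=1$, so $r_v(x^{k+1})\le0$ and $\pi_v$ does not increase. Thus $\pi_v^k\le5$ always. If $\pi_v^k\le-10$, then every column at $v$ has reduced cost at least 4 and is set to zero, so $\pi_v$ increases. Thus $\pi_v^k\ge-11$ always. ■

## 3. The Residual Network

The *residual network* has node set $V\cup\{o\}$, where $o$ is a new node, and one arc for each column $a$. If $x_a^*=0$, the arc is oriented as follows:

- an edge runs from its object to its person;
- the slack of a person runs from $o$ to that person;
- the slack of an object runs from that object to $o$.

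If $x_a^*=1$, the orientation is reversed. Put $s_a=1-2x_a^*$, and give arc $a$ the length $\ell_a=s_ac_a$. Paths and cycles are always directed and simple. Every cycle converts $x^*$ into another matching, and so has length at least δ.

To any π we associate the potential φ with $\varphi_v=-\pi_v$ at persons, $\varphi_v=\pi_v$ at objects, and $\varphi_o=0$. For an arc $a=(u,v)$, define

$$\sigma_a(\pi)=s_a\bar c_a(\pi)=\ell_a+\varphi_v-\varphi_u .$$

By complementary slackness, $\Pi^*=\{\pi\mid\sigma_a(\pi)\ge0\ \ \forall a\}$. We write $\ell_P$ and $\sigma_P$ for sums over a path or cycle $P$, and $|P|$ for its number of arcs.

To any $x\in[0,1]^n$ we associate the flow $z_a=s_a(x_a-x_a^*)=|x_a-x_a^*|$. Its net inflow $\operatorname{in}_v(z)$ equals $-r_v(x)$ at persons and $r_v(x)$ at objects. The dual step and Lemma 1 therefore read

$$\varphi_v^{k+1}=\varphi_v^k+\lambda_k\operatorname{in}_v(z^{k+1})/d(v),\tag{1}$$

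$$\sigma_a(\pi^k)\ge4\lambda_k\Rightarrow z_a^{k+1}=0,\qquad \sigma_a(\pi^k)\le-4\lambda_k\Rightarrow z_a^{k+1}=1.\tag{2}$$

For $v\in V$, let $U(v)$ consist of $v$ and all nodes joined to $v$, in either direction, by a path that avoids $o$ and has $\ell_P\le24$. The *reach* of the problem is

$$B=\max_{v\in V}|U(v)| .$$

We also write $U$ for the symmetric 0-1 matrix with $U_{uv}=1$ exactly when $u\in U(v)$. Its row and column sums are at most $B$, so the operator norms of $UA$ satisfy

$$\|UA\|_{1}\le2B,\qquad\|UA\|_2\le CB.\tag{3}$$

A path is *anchored* at $v\in V$ if $v$ is one of its ends and $o$ occurs on it, if at all, only as the other end. The path with no arcs is allowed.

**Lemma 2.** Let $\pi^*\in\Pi^*$.

(i) $\|\pi^*\|_\infty\le1$.

(ii) If $P$ is anchored at $v$ and $\ell_P\le22$, then all nodes of $P$ other than $o$ lie in $U(v)$. In particular, $\sum_{a\in P}y_a\le[UAy]_v$ for all $y\ge0$.

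(iii) Every path or cycle satisfies $|P|\le B\,(4+\sigma_P(\pi^*))$.

**Proof.** The ends of a matched edge $\{i,j\}$ satisfy $\pi_i^*,\pi_j^*\le0$ and $\pi_i^*+\pi_j^*\ge-1$. An unmatched node $v$ has $\pi_v^*\ge0$. It also has a matched neighbor $u$, and $\pi_v^*\le-\pi_u^*\le1$. This proves (i).

By (i), every path has length at least $-2$. In (ii), the part of $P$ between $v$ and any other node therefore has length at most 24.

For (iii), deleting at most two arcs leaves at most two paths that avoid $o$. Any $B$ consecutive arcs of such a path span $B+1$ nodes. By (ii) their total length exceeds 22, so their values $\sigma_a(\pi^*)$ sum to more than 1. Hence $|P|\le2+2B+B\sigma_P(\pi^*)$. ■

**Lemma 3.** For every π there is a $\hat\pi\in\Pi^*$ with the following property. For each $v\in V$, some path $P$ anchored at $v$ satisfies $|\hat\pi_v-\pi_v|\le-\sigma_P(\pi)$.

**Proof.** Let $\psi_v$ be the minimum of $\ell_P+\varphi_u$ over all nodes $u$ and all paths $P$ from $v$ to $u$ that are anchored at $v$. Then $\psi_v\le\varphi_v$. Let $-\chi_v$ be the distance from $o$ to $v$, which is finite because $G$ has no isolated nodes. Put $\psi_o=\chi_o=0$.

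There are no negative cycles, so χ satisfies $\chi_u\le\ell_a+\chi_v$ on every arc $a=(u,v)$. The same holds for ψ on every arc not leaving $o$. Thus $\hat\varphi=\max\{\psi,\chi\}$ satisfies all these inequalities, and defines some $\hat\pi\in\Pi^*$.

If $\hat\varphi_v\le\varphi_v$, then $\varphi_v-\hat\varphi_v\le\varphi_v-\psi_v=-\sigma_P(\pi)$, where $P$ attains $\psi_v$. Otherwise $\hat\varphi_v=\chi_v$, and $\hat\varphi_v-\varphi_v=-\sigma_P(\pi)$ for a shortest path $P$ from $o$ to $v$. ■

## 4. Convergence Rate in Terms of the Reach

Throughout this section, $\lambda_k\le1$ for all $k$. Define

$$\beta=\frac1{36(\Delta+1)B},\qquad L=\ln(8n),\qquad \bar d=\sum_vd(v)\le2n,$$

$$\Psi_\lambda(\pi)=\min_{\pi^*\in\Pi^*}\ \frac1{\bar d}\sum_{v\in V}d(v)\cosh\frac{\beta(\pi_v-\pi_v^*)}{\lambda}.$$

We first treat the multipliers.

**Lemma 4.** With $\lambda=\lambda_k$,

$$\Psi_\lambda(\pi^{k+1})-2\le(1-9\beta^2)\big(\Psi_\lambda(\pi^k)-2\big).$$

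**Proof.** Let $\pi^*$ attain $\Psi_\lambda(\pi^k)$, and call an arc *tight* if $\sigma_a(\pi^*)=0$. Put

$$z=z^{k+1},\qquad t_v=\beta(\varphi_v^k-\varphi_v^*)/\lambda,\qquad S=\sum_{v\in V}d(v)\cosh t_v .$$

Note that $t_o=0$. For $a=(u,v)$, let $J_a=\sinh t_u-\sinh t_v$. Set $y_a=\max\{J_a,0\}$ if $a$ is tight, and $y_a=0$ otherwise.

By (1), the iteration changes $t_v$ by $\beta\operatorname{in}_v(z)/d(v)$, which has magnitude at most β. Taylor's theorem gives

$$\bar d\,\Psi_\lambda(\pi^{k+1})\le(1+\beta^2)S-\beta\sum_az_aJ_a .$$

For $a=(u,v)$ we have $\sigma_a(\pi^k)=\sigma_a(\pi^*)+\lambda(t_v-t_u)/\beta$. There are three cases.

- If $t_v-t_u>4\beta$, then $z_a=0$ by (2), and $y_a=0$.
- If $t_u-t_v>4\beta$, then $J_a>0$, and (2) gives $z_a=1$ if $a$ is tight. Thus $z_aJ_a\ge y_a$.
- If $|t_u-t_v|\le4\beta$, then $z_aJ_a\ge y_a-|J_a|$, and $|J_a|\le8\beta\min\{\cosh t_u,\cosh t_v\}$.

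Charging each arc in the third case to one of its ends in $V$, we obtain

$$\bar d\,\Psi_\lambda(\pi^{k+1})\le(1+9\beta^2)S-\beta\|y\|_1.\tag{4}$$

We now bound $\|y\|_1$ from below. Suppose $t_v>0$, and consider the nodes reachable from $v$ along tight arcs. If all of them had $t>0$, then $o$ would not be among them. Raising $\varphi^*$ slightly on this set would then preserve optimality and decrease $S$, contrary to the choice of $\pi^*$.

Hence some tight path $P$ leads from $v$ to a node with $t\le0$. If we stop it at the first such node, it is anchored at $v$. Its length is at most 2, so Lemma 2(ii) gives

$$|\sinh t_v|\le\sum_{a\in P}y_a\le[UAy]_v .$$

If $t_v<0$, the same inequality follows by lowering $\varphi^*$ on the nodes from which $v$ is reachable along tight arcs. By (3),

$$2B\|y\|_1\ge\sum_v|\sinh t_v|\ge\sum_v(\cosh t_v-1)\ge\frac{S-\bar d}{\Delta+1}.$$

Thus $\beta\|y\|_1\ge18\beta^2(S-\bar d)$. Substitution in (4) proves the lemma. ■

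We next turn to the primal variables. Let $H=N-A^{\mathsf T}D^{-1}A$. The Cauchy–Schwarz inequality, applied to each row, gives $0\preceq H\preceq2I$. For $u=(x,\pi)$, define

$$\|u\|_\lambda^2=x^{\mathsf T}Hx+\lambda^{-2}\pi^{\mathsf T}D\pi,\qquad\Phi_\lambda(u)=\min_{\pi^*\in\Pi^*}\|u-(x^*,\pi^*)\|_\lambda^2,$$

and let $\langle\cdot,\cdot\rangle_\lambda$ be the associated semidefinite inner product. Since $e^{|t|}\le2\cosh t$ and $t^2\le2(\cosh t-1)$, for $x\in[0,1]^n$ we have

$$\Psi_\lambda(\pi)\le4\quad\Rightarrow\quad\operatorname{dist}_\infty(\pi,\Pi^*)\le\lambda L/\beta\ \ \text{and}\ \ \Phi_\lambda(x,\pi)\le CnB^2.\tag{5}$$

Both bounds hold with the $\pi^*$ that attains $\Psi_\lambda(\pi)$.

**Lemma 5.** Let $\lambda=\lambda_k$ and $u^k=(x^k,\pi^k)$. Then $\|x^{k+1}-x^*\|^2\le\Phi_\lambda(u^k)$. If $\Psi_\lambda(\pi^k)\le4$, then also

$$\Phi_\lambda(u^{k+1})\le\frac{\Phi_\lambda(u^k)}{1+1/K},\qquad K=C\Big(B^2L+\frac{\lambda B}{\delta}\Big).$$

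**Proof.** Write $\xi=x^{k+1}-x^k$, $r=r(x^{k+1})$, $z=z^{k+1}$, and

$$g=\bar c(\pi^{k+1})+\lambda H\xi .$$

The vector projected in (AS) equals $x^{k+1}-N^{-1}g/\lambda$, so

$$x^{k+1}\text{ minimizes }g^{\mathsf T}x\text{ over }[0,1]^n.\tag{6}$$

Put $h_a=\max\{-s_ag_a,0\}$. By (6), $-g^{\mathsf T}(x^{k+1}-x^*)=\|h\|_1$.

Let $u^*=(x^*,\pi^*)$ attain $\Phi_\lambda(u^k)$. Since $r=-A(x^{k+1}-x^*)$,

$$\langle u^k-u^{k+1},u^{k+1}-u^*\rangle_\lambda=\lambda^{-1}(x^{k+1}-x^*)^{\mathsf T}\big(\bar c(\pi^*)-g\big).\tag{7}$$

Therefore $\Phi_\lambda(u^k)=\|u^{k+1}-u^*\|_\lambda^2+\Gamma$, where

$$\Gamma=\xi^{\mathsf T}H\xi+r^{\mathsf T}D^{-1}r+\frac2\lambda\sum_a\sigma_a(\pi^*)z_a+\frac2\lambda\|h\|_1 .$$

All four terms are nonnegative. The first claim now follows from $I\preceq N=H+A^{\mathsf T}D^{-1}A$. We also have $\Phi_\lambda(u^{k+1})\le\Phi_\lambda(u^k)-\Gamma$, so for the second claim it suffices to show that $\Phi_\lambda(u^{k+1})\le K\Gamma$.

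*The primal part.* Decompose $z$ conformally into flows on cycles and paths, so that the paths with an end at $v\in V$ carry $|r_v|$ units in total. Write $z=z'+z''$, where $z'$ collects the members $P$ of the decomposition with $\sigma_P(\pi^*)<\delta$.

These members are all paths. Cutting such a path at $o$, if necessary, gives pieces of length at most 3, each anchored at an end of the original path. By Lemma 2(ii), $z'\le A^{\mathsf T}U|r|$ componentwise. Hence $\|z'\|^2\le CB^2\Gamma$ by (3).

Every other member has $|P|\le5B\sigma_P(\pi^*)/\delta$, by Lemma 2(iii). Since $0\le z''\le1$,

$$\|z''\|^2\le\|z''\|_1\le\frac{5B}\delta\sum_a\sigma_a(\pi^*)z_a\le\frac{5\lambda B}{2\delta}\,\Gamma .$$

The primal term of $\Phi_\lambda(u^{k+1})$ is at most $2\|z\|^2$, and hence at most $C(B^2+\lambda B/\delta)\Gamma$.

*The dual part.* Apply Lemma 3 to $\pi^{k+1}$, obtaining $\hat\pi$, and let $P$ be the path it gives for $v$. Since $\sigma_P(\pi^{k+1})\le0$, Lemma 1 implies $\ell_P\le22$. The definition of $g$ gives $-\sigma_a(\pi^{k+1})\le h_a+\lambda|[H\xi]_a|$. Moreover, $\Psi_\lambda(\pi^{k+1})\le4$ by Lemma 4, so (5) gives

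$$-\sigma_P(\pi^{k+1})\le2\operatorname{dist}_\infty(\pi^{k+1},\Pi^*)\le2\lambda L/\beta .$$

Combining these facts with Lemma 2(ii),

$$\frac{|\hat\pi_v-\pi_v^{k+1}|}{\lambda}\le\min\Big\{\frac{2L}\beta,\ \frac{[UAh]_v}\lambda\Big\}+\big[UA\,|H\xi|\,\big]_v .$$

The square of the minimum is at most the product of its two entries. Using (3) and $\|H\xi\|^2\le2\xi^{\mathsf T}H\xi$, we conclude that

$$\lambda^{-2}\|\hat\pi-\pi^{k+1}\|^2\le\frac{8BL}{\beta\lambda}\|h\|_1+CB^2\xi^{\mathsf T}H\xi\le CB^2L\,\Gamma .$$

Since $D\preceq(\Delta+1)I$, the two parts together give $\Phi_\lambda(u^{k+1})\le K\Gamma$. ■

**Theorem 1.** There is a constant $C$, depending only on Δ, such that the following hold for every instance of (M) with a unique optimum, reach $B$, and gap δ.

(i) If $\lambda_k=(1+\gamma)^{-k}$ with $0<\gamma\le1/(CB^2L)$, then for all $k\ge0$,

$$\operatorname{dist}_\infty(\pi^k,\Pi^*)\le CBL\,\lambda_k,\qquad\|x^k-x^*\|\le\frac{CB\sqrt n}{\delta}\,\lambda_k .$$

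(ii) If $\lambda_k=\lambda\le1$ for all $k$, then $\|x^k-x^*\|\le1/4$ whenever

$$k\ge C\Big(\frac B\lambda+B^2L^2+\frac{\lambda BL}\delta\Big).$$

**Proof.** For (i), we first show by induction that $\Psi_{\lambda_k}(\pi^k)\le4$. For $k=0$, this follows from Lemma 2(i). If it holds for $k$, Lemma 4 gives $\Psi_{\lambda_k}(\pi^{k+1})\le4-18\beta^2$. At the minimizer, every argument of cosh then has magnitude at most $L$. Since $\cosh((1+\gamma)t)\le e^{\gamma|t|}\cosh t$,

$$\Psi_{\lambda_{k+1}}(\pi^{k+1})\le(4-18\beta^2)e^{\gamma L}\le4,$$

provided that $\gamma L\le4\beta^2$. The hypothesis on γ ensures this. The bound on $\pi^k$ now follows from (5).

Let $k_0$ be the first index with $\lambda_{k_0}\le\delta$, so that $\lambda_{k_0}\ge\delta/2$. For $k\ge k_0$, Lemma 5 applies with $K\le CB^2L$. If the constant in the hypothesis on γ is large enough, then $(1+\gamma)^4\le1+1/K$. Hence

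$$\Phi_{\lambda_{k+1}}(u^{k+1})\le(1+\gamma)^2\,\Phi_{\lambda_k}(u^{k+1})\le(1+\gamma)^{-2}\,\Phi_{\lambda_k}(u^k).$$

By (5) and the first part of Lemma 5, $\|x^{k+1}-x^*\|^2\le CnB^2(\lambda_k/\lambda_{k_0})^2$ for $k\ge k_0$. This proves the bound on $x^k$ for $k>k_0$. For $k\le k_0$, it follows from $\|x^k-x^*\|\le\sqrt n$.

For (ii), we have $\Psi_\lambda(\pi^0)\le e^{\beta/\lambda}$. By Lemma 4, $\Psi_\lambda(\pi^k)\le4$ for all $k\ge1/(9\beta\lambda)$. From then on, $\Phi_\lambda(u^k)$ is at most $CnB^2\le Cn^3$, and is divided by at least $1+1/K$ at every iteration. A further $CKL$ iterations bring it below $1/16$. ■

## 5. Random Weights

From now on we make the following assumption, for some $\kappa\in(0,1]$.

**(R)** The weights are independent and take values in $[0,1]$. Each $w_e$ has a density $f_e$ with $\kappa\le f_e\le1/\kappa$ on $[0,1]$.

Let $F_e$ be the distribution function of $w_e$. Constants may now depend on Δ and κ. The optimal matching is almost surely unique.

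A *basis* $T$ consists of a matching together with a *pointer* from each matched object. The pointer goes either to $o$ or to an adjacent person other than the object's partner. We require that alternately following pointers and matched edges always leads to $o$ or to an unmatched person.

The *roots* of $T$ are the unmatched nodes and the objects that point to $o$. Let $V_T$ be the set of all other nodes of $V$. The *basic* columns are the matched edges, the pointer edges, and the slacks of the roots.

The *prices* $p$ of $T$ are defined by $p_v=0$ at roots and $p_i+p_j=w_e$ on each basic edge $e=\{i,j\}$. We say that $T$ *occurs* if every nonbasic column has positive reduced cost at $\pi=-p$. This means that $p_v>0$ on $V_T$, and that $p_i+p_j>w_e$ on nonbasic edges.

Almost surely, exactly one basis occurs. To see uniqueness, suppose $T$ occurs. Its matching is then optimal by complementary slackness. Moreover, $\sigma_a(-p)\ge0$, with equality exactly on basic arcs. Each pointer is therefore the first arc of the unique shortest path to $o$ in the residual network.

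For existence, take the optimal matching and choose the pointers along a tree of shortest paths to $o$. The resulting potential is the distance to $o$, except at unmatched objects. There it is zero, and the only entering arc comes from $o$. Since there are no negative cycles, all $\sigma_a$ are nonnegative. On nonbasic arcs they are nontrivial signed sums of weights, and so are almost surely positive.

The map from the weights of the basic edges to $(p_v)_{v\in V_T}$ is triangular with unit diagonal. Hence the probability that $T$ occurs is

$$\Pr(T)=\int_{[0,1]^{V_T}}\ \prod_{e=\{i,j\}\in E}\omega_e(p_i+p_j)\,dp,\tag{8}$$

where $\omega_e=f_e$ for basic edges and $\omega_e=F_e$ for nonbasic edges.

Suppose that object $j$ points to a matched person in $T$. Let $T^j$ be the basis obtained by redirecting this pointer to the first unmatched neighbor of $j$, in a fixed order, or to $o$ if there is none.

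**Lemma 6.** There is a constant $C_1$ such that the following hold for every basis $T$.

(i) If $j$ points to a matched person, then $\Pr(T)\le C_1\Pr(T^j)$.

(ii) For any set $S$ of ν nonbasic edges and any $y>0$,

$$\Pr\Big(T\text{ occurs and }\sum_{e\in S}\bar c_e(-p)\le y\Big)\le\Pr(T)\,\frac{(C_1y)^\nu}{\nu!}.$$

**Proof.** For $W\subseteq V_T$, let $Z_T(W)$ be the integral (8) with the variables in $W$ and the factors of all edges meeting $W$ omitted. We claim that

$$Z_T(W)\le C^{|W|}\Pr(T).\tag{9}$$

Take $v\in V_T\setminus W$, and let $W'$ be its set of neighbors in $V_T\setminus W$. In $Z_T(W)$, restrict $p_v$ to $[\frac14,\frac12]$. For each $u\in W'$, restrict $p_u$ to $[0,\frac12]$ and substitute $p_u=p_u'/2$. Write $p'_u=p_u$ at all other nodes.

Every remaining edge at $v$ has its argument in $[\frac14,1]$, so its factor is at least $\kappa/4$. For any other edge meeting $W'$, the arguments $t$ and $t'$ computed from $p$ and $p'$ satisfy $t'/2\le t\le t'$. By (R), this implies $\omega_e(t)\ge\frac12\kappa^2\omega_e(t')$, whether $\omega_e$ is $f_e$ or $F_e$. Thus

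$$Z_T(W)\ge\tfrac14\,2^{-\Delta}(\kappa/4)^\Delta(\kappa^2/2)^{\Delta^2}Z_T(W\cup\{v\}),$$

and (9) follows by induction.

For (i), let $W$ consist of $j$ and its matched neighbors. Every factor in (8) is at most $1/\kappa$, so $\Pr(T)\le CZ_T(W)$. Furthermore, $Z_T(W)=Z_{T^j}(W\cap V_{T^j})$. This is clear if $j$ is not a root of $T^j$. If it is a root, then all its neighbors lie in $W$, so again the same factors are omitted on both sides. Now apply (9) to $T^j$.

For (ii), we may assume that $\Pr(T)>0$. Since $F_e(0)=0$, each edge of $S$ then has an end in $V_T$. Let $W$ consist of one such end for each edge. Given the prices, the probability that the reduced costs on $S$ are positive and sum to at most $y$ is at most $\kappa^{-\nu}y^\nu/\nu!$. The other factors meeting $W$ have product at most $\kappa^{-\Delta\nu}$. What remains integrates to $Z_T(W)$, and (9) applies with $|W|\le\nu$. ■

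**Theorem 2.** Under (R), for every $v\in V$ and $y>0$,

$$\Pr(|U(v)|>y)\le4e^{-y/C}.$$

**Proof.** By a *tree* we mean a subtree of the residual network that avoids $o$ and is directed away from its root $v$. The residual network of a basis is that of its matching.

Given a basis, label every basic arc 0. Label every nonbasic edge by its position, from 1 to Δ, in a fixed list of the edges at its tail. Arcs leaving the same node of a tree then have distinct labels. Traverse the tree depth first, taking smaller labels first, and record for each node the set of labels leaving it. We call this record the *code* of the tree. For a given basis, each code describes at most one tree.

A code with μ nodes and ν nonzero labels has $\mu-1-\nu$ zero labels, none of them at the last node. The number of such codes is therefore at most $\binom{\mu\Delta}{\nu}\binom{\mu}{\nu}$.

Fix one of these codes. Let $\mathcal A_t$ be the set of bases for which its first $t$ arcs can be followed from $v$ without meeting $o$ or repeating a node. These sets decrease with $t$.

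Suppose that arcs $t+1$ and $t+2$ both have label 0 and form a path from an object, through a person, to an object. For $T\in\mathcal A_{t+2}$, the tail $j$ of arc $t+1$ points to a matched person. Passing to $T^j$ changes labels only on arcs leaving $j$. None of these is among the first $t$ arcs, since label 0 is taken first. Hence $T^j\in\mathcal A_t\setminus\mathcal A_{t+2}$.

The node $j$ can be recovered from $T^j$ and the code, so the map $T\mapsto T^j$ is at most Δ-to-one. Lemma 6(i) gives $\Pr(\mathcal A_{t+2})\le C_1\Delta\,[\Pr(\mathcal A_t)-\Pr(\mathcal A_{t+2})]$, that is,

$$\Pr(\mathcal A_{t+2})\le\theta\Pr(\mathcal A_t),\qquad\theta=\frac{C_1\Delta}{1+C_1\Delta}<1 .$$

Deleting the arcs with nonzero labels splits the coded tree into $\nu+1$ paths. A path with $b$ nodes contains at least $(b-3)/2$ disjoint pairs of arcs of the kind just considered. The probability that the code describes a tree of the occurring basis is thus at most

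$$\theta^{(\mu-3\nu-3)/2}.\tag{10}$$

Now let $U^+$ be the set of nodes reached from $v$ by paths that avoid $o$ and have length at most 24. Fix a tree of shortest paths from $v$ in the network with $o$ deleted. For any $q$-tuple of nodes in $U^+$, the union of their paths is a tree. Prices lie in $[0,1]$, so the reduced costs on this tree sum to at most $26q$. A tree with μ nodes arises from at most $\mu^q$ tuples. By (10) and Lemma 6(ii),

$$\mathbb E|U^+|^q\le\sum_{\mu\ge1}\mu^q\sum_{\nu\ge0}\binom{\mu\Delta}{\nu}\binom\mu\nu\theta^{(\mu-3\nu-3)/2}\,\frac{(26C_1q)^\nu}{\nu!}.$$

Choose $\zeta>0$ so that $\rho=\theta^{1/2}(1+\zeta)^{\Delta+1}<1$. Apply the inequality $b^\nu/\nu!\le\zeta^{2\nu}e^{b/\zeta^2}$ with $b=26C_1\theta^{-3/2}q$, and note that

$$\sum_\nu\binom{\mu\Delta}\nu\binom\mu\nu\zeta^{2\nu}\le(1+\zeta)^{\mu(\Delta+1)}.$$

For all $q\ge1$, we obtain

$$\mathbb E|U^+|^q\le e^{Cq}\sum_\mu\mu^q\rho^\mu\le C_2^q\,q!$$

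with a constant $C_2$. Hence $\mathbb E\exp\big(|U^+|/(2C_2)\big)\le2$.

Interchanging persons and objects reverses every residual arc and preserves lengths. The same bound therefore holds for the set $U^-$ defined by paths into $v$. Since $U(v)=U^+\cup U^-$, Markov's inequality completes the proof. ■

The gap is bounded by the standard isolation argument (Beier and Vöcking 2006). Let $\operatorname{opt}(\cdot)$ denote the maximum weight of a matching. For $e=\{i,j\}$, put

$$\tau_e=\operatorname{opt}(G-e)-\operatorname{opt}(G-i-j).$$

This threshold does not depend on $w_e$, and almost surely $x_e^*=1$ exactly when $w_e>\tau_e$.

Call $e$ *$t$-critical* if $|w_e-\tau_e|\le t$. Equivalently, some matching within $t$ of the optimal weight differs from the optimum on $e$. Given the other weights, this has probability at most $2t/\kappa$. In particular,

$$\Pr(\delta\le t)\le2tn/\kappa\qquad(0<t<1).\tag{11}$$

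We can now prove the main result.

**Theorem 3.** There is a constant $C$, depending only on Δ and κ, such that the following hold for (M) on every bipartite graph with degrees between 1 and Δ, under (R).

(i) Let $\lambda_k=(1+\gamma)^{-k}$ with $0<\gamma\le1/(C\ln^3n)$. With probability at least $1-2/n$, for all $k\ge0$,

$$\|x^k-x^*\|\le Cn^3(1+\gamma)^{-k},\qquad\operatorname{dist}_\infty(\pi^k,\Pi^*)\le C(\ln n)^2(1+\gamma)^{-k}.$$

For the largest permitted γ, every iterate after the first $O(\log^4n)$ is thus within $1/4$ of $x^*$.

(ii) Let $\lambda_k=\lambda\le1$ for all $k$, and let $0<\eta<1$. With probability at least $1-\eta-1/n$, we have $\|x^k-x^*\|\le1/4$ for all

$$k\ge C\Big(\frac{\lambda n}\eta+\frac1\lambda\Big)\ln^2n .$$

**Proof.** By Theorem 2 and a union bound, $B\le C\ln n$ with probability at least $1-1/n$. By (11), $\delta\ge\kappa\eta/(2n)$ with probability at least $1-\eta$.

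For (i), take $\eta=1/n$ and apply Theorem 1(i). For (ii), apply Theorem 1(ii). The term $B^2L^2$ is absorbed because $\lambda n+1/\lambda\ge2\sqrt n$. ■

## 6. A Lower Bound for Constant λ

A constant λ faces two obstacles. If it is small, the multipliers move slowly. If it is large, the primal iterates respond slowly to small differences in cost. The next lemma makes the second point precise.

**Lemma 7.** Run (AS) with the same constant $\lambda>0$ on two cost vectors $c$ and $c'$. Then the $k$th primal iterates differ in norm by at most $2k\|c-c'\|/\lambda$.

**Proof.** Let tildes denote differences between the two runs. The calculation that gave (7) now gives

$$\langle\tilde u^k-\tilde u^{k+1},\tilde u^{k+1}\rangle_\lambda=\lambda^{-1}(\tilde x^{k+1})^{\mathsf T}(\tilde c-\tilde g),$$

and (6) gives $(\tilde x^{k+1})^{\mathsf T}\tilde g\le0$. Neither fact uses $\lambda\le1$. Define $R_k\ge0$ by $R_0=0$ and

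$$R_{k+1}^2=\|\tilde u^{k+1}\|_\lambda^2+\|\tilde u^{k+1}-\tilde u^k\|_\lambda^2 .$$

From $\tilde\pi^{k+1}-\tilde\pi^k=-\lambda D^{-1}A\tilde x^{k+1}$ and $I\preceq H+A^{\mathsf T}D^{-1}A$, we have $\|\tilde x^{k+1}\|\le R_{k+1}$. Therefore

$$R_{k+1}^2\le R_k^2+2\|\tilde c\|R_{k+1}/\lambda,$$

which implies $R_{k+1}\le R_k+2\|\tilde c\|/\lambda$. ■

**Theorem 4.** In the setting of Theorem 3, suppose also that every edge of $G$ shares a node with another edge. There is a constant $C$, depending only on Δ and κ, such that for every nonrandom constant $\lambda>0$ and every $k\le\frac1{16}(\lambda n+1/\lambda)$,

$$\Pr\big(\|x^k-x^*\|_\infty>\tfrac14\big)\ge1/C .$$

In particular, this holds for every $k\le\sqrt n/8$, whatever the value of λ.

**Proof.** The case $k=0$ is trivial. Otherwise, either $k\lambda\le1/8$ or $k\le\lambda n/8$.

Suppose first that $k\lambda\le1/8$. We have $\|\pi^{k-1}\|_\infty\le(k-1)\lambda$, so every edge with $w_e\ge1/2$ satisfies $\bar c_e(\pi^{k-1})\le-4\lambda$. By Lemma 1, it has $x_e^k=1$. Two given adjacent edges both have weight at least $1/2$ with probability at least $\kappa^2/4$, and one of them has $x_e^*=0$.

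Now suppose that $k\le\lambda n/8$, and put $t=1/(8n)$. Let $X(G)$ be the number of $t$-critical edges of $G$. Let $Y\le X(G)$ count those for which $|x_e^k-x_e^*|>1/4$. We show that $\mathbb EY\ge1/C$ and $\mathbb EY^2\le C$. The theorem then follows from

$$\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2 .$$

*The first moment.* Let $e=\{i,j\}$, and let $e'=\{i,j'\}$ be an adjacent edge. With probability at least $1/C$, the weight of $e'$ lies in $[\frac14,\frac12]$, and all edges at $i$, $j$, and $j'$ other than $e$ and $e'$ have weight at most $\frac18$.

On this event, $\frac18\le\tau_e\le\frac58$. For the upper bound, delete the edges at $i$ and $j$ from the optimal matching of $G-e$. For the lower bound, add $e'$ to the optimal matching of $G-i-j$, after removing any edge at $j'$.

Fix such weights on the edges other than $e$. For $0<s\le t$, compare the two choices $w_e=\tau_e\pm s$. They give different values of $x_e^*$. By Lemma 7, their values of $x_e^k$ differ by at most $4kt/\lambda<1/2$. Hence $e$ is counted in $Y$ for at least one of the two choices. Its conditional probability of being counted is therefore at least $\kappa t$. Since $n\le3|E|$, we obtain $\mathbb EY\ge1/C$.

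*The second moment.* For $e=\{i,j\}$, let $M^0$ and $M^1$ be the optimal matchings of $G-e$ and $G-i-j$. The optimal matching of $G$ is either $M^0$ or $M^1\cup\{e\}$.

Suppose $e''\ne e$ is $t$-critical in $G$ and does not lie in $M^0\triangle M^1$. Then some matching within $t$ of the optimal weight differs on $e''$ from both $M^0$ and $M^1$. According to whether this matching omits or contains $e$, the edge $e''$ is $t$-critical in $G-e$ or in $G-i-j$. Hence

$$X(G)\le1+X(G-e)+X(G-i-j)+|M^0\triangle M^1|.\tag{12}$$

The right side does not depend on $w_e$. Its two middle terms have expectation at most $2tn/\kappa$ each.

Consider the last term. By uniqueness of $M^0$ and $M^1$, every component of $M^0\triangle M^1$ is a path with an end at $i$ or $j$. These are directed paths in the residual network of $G-e$. Their lengths are nonnegative and sum to $\tau_e\le2$. Apply Lemma 2(ii) and Theorem 2 to $G-e$, with any isolated nodes discarded. The paths lie in $U(i)\cup U(j)$, so $\mathbb E|M^0\triangle M^1|\le C$.

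Finally, multiply (12) by the indicator that $e$ is $t$-critical, take expectations, and sum over $e$. This gives

$$\mathbb EY^2\le\mathbb EX(G)^2\le C\cdot2tn/\kappa\le C.\qquad■$$

We close with the limits of these results. The slack columns in (M) are essential, so Theorem 3 does not cover the perfect assignment problems tested by Eckstein and Bertsekas. On an even cycle with independent uniform weights and no slacks, the optimum is determined by the sign of an alternating sum of all the weights. The iterate $x_e^k$ depends only on the weights within distance $k$ of $e$, so no preassigned sequence $\{\lambda_k\}$ can succeed with high probability in $o(n)$ iterations.

The analysis assumes exact arithmetic, and the constants obtained in Section 5 grow rapidly with Δ. We have not tested the scaling rule computationally. The best exponent of $\log n$ in Theorem 3, and the extension to transportation problems, remain open.

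## References

APPLEGATE, D., HINDER, O., LU, H., LUBIN, M. (2023), "Faster First-Order Primal-Dual Methods for Linear Programming Using Restarts and Sharpness". *Mathematical Programming* **201**:133-184.

BARR, R., GLOVER, F., KLINGMAN, D. (1977), "The Alternating Basis Algorithm for Assignment Problems". *Mathematical Programming* **13**:1-13.

BEIER, R., VÖCKING, B. (2006), "Typical Properties of Winners and Losers in Discrete Optimization". *SIAM Journal on Computing* **35**:855-881.

BERTSEKAS, D. P., ECKSTEIN, J. (1988), "Dual Coordinate Step Methods for Linear Network Flow Problems". *Mathematical Programming* **42**:203-243.

BRUNSCH, T., CORNELISSEN, K., MANTHEY, B., RÖGLIN, H. (2013), "Smoothed Analysis of Belief Propagation for Minimum-Cost Flow and Matching". *Journal of Graph Algorithms and Applications* **17**. arXiv:1211.3299.

*Disordered Monomer-Dimer Ground States on Bipartite Graphs* (2026). Preprint, arXiv:2612.23299.

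DYER, M. E., FRIEZE, A. M., MCDIARMID, C. J. H. (1986), "On Linear Programs with Random Costs". *Mathematical Programming* **35**:3-16.

ECKSTEIN, J., BERTSEKAS, D. P. (1990), *An Alternating Direction Method for Linear Programming*. Report LIDS-P-1967, MIT.

GAMARNIK, D., NOWICKI, T., SWIRSZCZ, G. (2006), "Maximum Weight Independent Sets and Matchings in Sparse Random Graphs". *Random Structures and Algorithms* **28**:76-106.

GHOSH, B., *et al.* (1999), "Tight Analyses of Two Local Load Balancing Algorithms". *SIAM Journal on Computing* **29**:29-64.

GOFFIN, J.-L. (1977), "On Convergence Rates of Subgradient Optimization Methods". *Mathematical Programming* **13**:329-347.

GOLDBERG, A. V., TARJAN, R. E. (1990), "Finding Minimum-Cost Circulations by Successive Approximation". *Mathematics of Operations Research* **15**:430-466.

HE, B., YUAN, X. (2012), "Convergence Analysis of Primal-Dual Algorithms for a Saddle-Point Problem: From Contraction Perspective". *SIAM Journal on Imaging Sciences* **5**:119-149.

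HINDER, O. (2024), "Worst-Case Analysis of Restarted Primal-Dual Hybrid Gradient on Totally Unimodular Linear Programs". *Operations Research Letters* **57**.

KRISHNAN, K., RAY, G. (2024), *Uniqueness and CLT for the Ground State of the Disordered Monomer-Dimer Model on* $\mathbb Z^d$. arXiv:2406.13089.

LAM, W.-K., SEN, A. (2025), *Correlation Decay for Maximum Weight Matchings on Sparse Graphs*. arXiv:2511.18861.

LIU, Q. C., KE, Y., KHULLER, S. (2023), *Scalable Auction Algorithms for Bipartite Maximum Matching Problems*. arXiv:2307.08979.

LU, H., YANG, J. (2023), *On the Geometry and Refined Rate of Primal-Dual Hybrid Gradient for Linear Programming*. arXiv:2307.03664.

LUQUE, F. J. (1984), "Asymptotic Convergence Analysis of the Proximal Point Algorithm". *SIAM Journal on Control and Optimization* **22**:277-293.

POCK, T., CHAMBOLLE, A. (2011), "Diagonal Preconditioning for First Order Primal-Dual Algorithms in Convex Optimization". *Proceedings of the International Conference on Computer Vision*, 1762-1769.

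WÄSTLUND, J. (2012), "Replica Symmetry of the Minimum Matching". *Annals of Mathematics* **175**:1061-1091.
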